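\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\cost}{cost}
\newcommand{\D}{\bm{D}}
\newcommand{\U}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\J}{\bm{J}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The price of resolution in ORKA: A graded approximation graph that is optimal for H\"older data under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
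The ORKA algorithm of Bossmann and Ma extracts a moving and deforming object from a sequence of $d$-dimensional measurements. Its graph has $(2C+1)^{dK}$ edges per measurement, where $C$ is the speed limit in pixels and $K$ sets the accuracy. Finer sampling increases $C$, so one would like a method whose exponential cost does not depend on the resolution.

We determine this cost for fixed regularization and for data with a mean square H\"older exponent $0<\alpha\leq1$. A graded version of the graph reaches an error of $\eps$ per measurement in time $\exp((\frac{d}{4\alpha\phi}+o(1))\ln^2\frac1\eps)$, times a polynomial in the problem size. Here $\phi$ is a decay rate given by the regularization. Under the Strong Exponential Time Hypothesis (SETH), no algorithm achieves a smaller constant than $\frac{d}{4\alpha\phi}$.

Under the same hypothesis, band-limited data still requires a constant of at least $\frac{d}{8\phi}$, and for every fixed $C$ the base $2C+1$ in the runtime of ORKA cannot be reduced.
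\end{abstract}

\section{Introduction}

Seismic surveys, ultrasonic tests and videos all record the same object many times. From one measurement to the next the object moves and changes its form a little. Bossmann and Ma \cite{ORKA} proposed to recover both movement and form by minimizing
\begin{align}\label{eq:energy}
\E(\lam,\U)=\sum_{k=1}^N\|\J^{-\lam_k}\D_{:k}-\U_{:k}\|_2^2+\mu\sum_{k=1}^{N-1}\|\U_{:k}-\U_{:(k+1)}\|_2^2
\qquad\text{s.t.}\quad|\lam_{k+1}-\lam_k|\leq C.
\end{align}
Here $\D_{:k}$ is the $k$-th measurement, $\J$ is the cyclic shift, and $\lam_k$ and $\U_{:k}$ are the position and form of the object. After $\U$ is eliminated, measurements $j$ and $k$ interact with a weight of order $e^{-\phi|j-k|}$, where $\phi=\arccosh(1+\frac1{2\mu})$. The ORKA algorithm keeps the interactions of range at most $K$ and solves the resulting problem as a longest path problem. For $d$-dimensional measurements its graph has $(2C+1)^{dK}$ edges per layer.

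The speed limit $C$ is counted in pixels, so it grows when the same scene is sampled more finely. The conclusion of \cite{ORKA} names the runtime for large $C$ as an open issue. Multiresolution ORKA \cite{MR} and fast gridless ORKA \cite{FG} address it by solving a coarse problem first and refining the path level by level. This reduces the base from $2C+1$ to $3$. However, both methods assume that the best coarse path is close to the best fine path. Accordingly, the error estimate in \cite{MR} contains terms, such as the energy of the discarded wavelet coefficients, that do not vanish as $K$ grows. These works leave open what a guaranteed accuracy costs at high resolution.

Hardness results are known for aligning vectors to one rigid template without a speed limit. Bandeira, Charikar, Singer and Zhu \cite{BCSZ} proved hardness of approximation for this problem. Bulteau, Froese and Niedermeier \cite{BFN} showed that exhaustive search is optimal up to a constant factor in the exponent, assuming the Exponential Time Hypothesis (ETH). In both works all pairs of measurements interact with equal weight. Their bounds therefore do not cover (\ref{eq:energy}) with a fixed $\mu$.

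In this work we ask for a path whose energy is within $\eps N$ of the minimum. We fix $d$ and $\mu$, assume $\|\D_{:k}\|_2\leq1$, and write $L=\ln(1/\eps)$. The table gives the logarithm of the runtime to leading order as $\eps\to0$, ignoring runtime factors that are polynomial in the problem size. The data classes are defined in Section \ref{sec:model}.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
data & achieved & necessary under SETH\\\hline
$\alpha$-H\"older with $0<\alpha\leq1$, any $C$ & $\frac{d}{4\alpha\phi}L^2$ (Theorem \ref{thm:upper}) & $\frac{d}{4\alpha\phi}L^2$ (Theorem \ref{thm:lower})\\
band-limited, any $C$, integer or real shifts & $\frac{d}{4\phi}L^2$ (Corollary \ref{cor:gridless}) & $\frac{d}{8\phi}L^2$ (Theorem \ref{thm:band})\\
arbitrary or band-limited, fixed $C$ & $\frac{d\ln(2C+1)}{\phi}L$ (ORKA) & $\frac{d\ln(2C+1)}{\phi}L$ (Theorem \ref{thm:band})
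\end{tabular}
\end{center}
The first row is our main result. The resolution can be removed from the exponent, but the dependence on $1/\eps$ then becomes quasi-polynomial, with a constant that we identify exactly. We also find the exact constant at the intermediate resolutions $C\leq\eps^{-\beta}$. The algorithm remembers the coarse digits of a shift for many measurements and its fine digits for only a few. The lower bound shows that almost all of these digits can carry independent information. It does so by letting each digit of the path repeat with its own period.

Several ingredients come from earlier work. Bienstock and Mu\~noz \cite{BM} combine uniform discretization with tree decompositions, and quantizing geometrically decaying coordinates with decreasing precision is classical in metric entropy \cite{KT}. From Lokshtanov, Marx and Saurabh \cite{LMS} we take the scheme of copying an assignment along a path while checking one clause at a time, as well as the grouping of variables. As in \cite{BCSZ}, each constraint receives its own part of the signal. Reductions of size about $2^{\sqrt n}$ were used for quasi-polynomial lower bounds in \cite{AIM}.

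Section \ref{sec:notation} fixes the notation and recalls what we need from \cite{ORKA}. Section \ref{sec:model} defines the data classes and the approximation problem. The graded graph is constructed and analyzed in Section \ref{sec:algo}, and the lower bounds are proved in Section \ref{sec:lower}.

\section{Notations and Preliminaries}\label{sec:notation}

We fix a dimension $d\geq1$ and a rational $\mu>0$. Seismic traces have $d=1$ and video frames have $d=2$. The data $\D$ has $N\geq2$ columns $\D_{:k}$, each a real function on $(\Z/M\Z)^d$. For $\bm t\in\Z^d$ we set $(\J^{\bm t}\bm u)(\bm x)=\bm u(\bm x-\bm t)$, and $|\bm t|$ denotes the maximum norm. The distance of $x\in\R$ to the nearest integer is $\|x\|_{\mathbb T}$.

Let $C\geq1$ be an integer. A \emph{path} is a vector $\lam\in(\Z^d)^N$ with $\lam_1=\bm0$ whose \emph{increments} $\bm r_k=\lam_{k+1}-\lam_k$ satisfy $|\bm r_k|\leq C$. A \emph{real path} is defined in the same way with $\R^d$ in place of $\Z^d$.

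Let $\bm T$ be the $N\times N$ tridiagonal matrix with diagonal $(1,2,\ldots,2,1)$ and off-diagonal entries $-1$. Put $\W=(\bm I+\mu\bm T)^{-1}$. As shown in \cite[Section 3]{ORKA}, the minimizer and the minimum of $\E(\lam,\cdot)$ are
\begin{align}\label{eq:F}
\U^{\lam}_{:k}=\sum_{j=1}^N\W_{jk}\J^{-\lam_j}\D_{:j},
&&
\F(\lam)=\|\D\|_F^2-\sum_{j,k=1}^N\W_{jk}\langle\J^{-\lam_j}\D_{:j},\J^{-\lam_k}\D_{:k}\rangle.
\end{align}
The $K$-approximation $\tau_K(\lam)$ is the double sum in (\ref{eq:F}) restricted to $|j-k|\leq K$. ORKA returns a path that maximizes $\tau_K$.

\begin{lemma}\label{lem:basic}
There is a constant $A\geq1$, depending only on $\mu$, such that
\begin{align}\label{eq:W}
A^{-1}e^{-\phi|j-k|}\leq\W_{jk}\leq Ae^{-\phi|j-k|}.
\end{align}
Furthermore, every path $\lam$ and every $\U$ satisfy
\begin{align}\label{eq:quad}
0\leq\E(\lam,\U)-\F(\lam)\leq(1+4\mu)\|\U-\U^{\lam}\|_F^2.
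\end{align}
\end{lemma}
\begin{proof}
Let $s=|j-k|$. By \cite[Lemma 3]{ORKA}, which is based on \cite{Yueh},
\begin{align*}
\W_{jk}=\frac{\cosh((N+1-j-k)\phi)+\cosh((N-s)\phi)}{2\mu\sinh\phi\,\sinh(N\phi)}.
\end{align*}
Since $|N+1-j-k|\leq N-s$, the numerator lies between $\frac12e^{(N-s)\phi}$ and $2e^{(N-s)\phi}$. Also, $2\sinh(N\phi)$ lies between $(1-e^{-2\phi})e^{N\phi}$ and $e^{N\phi}$. This gives (\ref{eq:W}). The function $\E(\lam,\cdot)$ is quadratic with minimizer $\U^{\lam}$. Its quadratic part acts on each row by $\bm I+\mu\bm T$, whose eigenvalues lie in $[1,1+4\mu]$. This gives (\ref{eq:quad}).
\end{proof}

The lower bounds rest on two standard hypotheses \cite{IP}. A \emph{$\kappa$-formula} is a conjunction of clauses with at most $\kappa$ literals each, and $n$ denotes its number of variables. ETH states that for some $\delta>0$ the satisfiability of $3$-formulas cannot be decided in time $O(2^{\delta n})$. SETH states that for every $\delta>0$ there is a $\kappa$ such that the satisfiability of $\kappa$-formulas cannot be decided in time $O(2^{(1-\delta)n})$. Algorithms are deterministic. The proofs also cover randomized algorithms under the randomized versions of the hypotheses.

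\section{Data model and approximation problem}\label{sec:model}

To compare different resolutions, smoothness has to be measured in a physical unit of length. We use the largest distance that the object can travel between two measurements, which is $C$ pixels.

\begin{definition}\label{def:data}
All data is assumed to satisfy $\|\D_{:k}\|_2\leq1$. For $0<\alpha\leq1$ we call it \emph{$\alpha$-H\"older} if
\begin{align*}
\|\J^{\bm t}\D_{:k}-\D_{:k}\|_2\leq(|\bm t|/C)^\alpha\qquad\text{for all $k$ and all }\bm t\in\Z^d.
\end{align*}
We call it \emph{band-limited} if each column is a linear combination of waves $\cos(\langle\om,\bm x\rangle+\vartheta)$ with $\om\in\frac{2\pi}M\Z^d$ and $\|\om\|_1\leq1/C$.
\end{definition}

The case $\alpha=1$ models signals with a square integrable gradient, and $\alpha=\frac12$ models piecewise smooth images with edges. Any other H\"older constant can be absorbed by scaling the data. By Parseval's identity, band-limited data is $1$-H\"older. For band-limited data we also define $\J^{\bm t}$ for real $\bm t$ by shifting the waves. Then (\ref{eq:F}) holds for real paths as well.

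\begin{definition}
Let $0<\eps\leq\frac14$. An \emph{$\eps$-solution} is a path $\lam$ such that $\F(\lam)\leq\F(\lam')+\eps N$ for all paths $\lam'$. For band-limited data, a \emph{gridless $\eps$-solution} is defined in the same way with real paths.
\end{definition}

We write $L=\ln(1/\eps)$, and $O^*(\cdot)$ hides a factor $(MNCL)^{O(1)}$. The entries of $\D$ are supplied with a number of binary digits that is polynomial in $L+\ln(MNC)$. In the algorithms below $O(L+\ln(MN))$ digits make the rounding errors negligible, and we do not track them.

The original algorithm provides our baseline.

\begin{corollary}\label{cor:orka}
ORKA with $K=L/\phi+O(1)$ returns an $\eps$-solution in time $O^*(\eps^{-d\ln(2C+1)/\phi})$.
\end{corollary}
\begin{proof}
By (\ref{eq:W}), the terms omitted from $\tau_K$ have a total absolute value of at most $2AN\sum_{s>K}e^{-\phi s}$. As in \cite[Theorem 7]{ORKA}, a maximizer of $\tau_K$ loses at most twice this amount. The graph has $O(N(2C+1)^{dK})$ edges.
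\end{proof}

We describe intermediate resolutions by the condition $C\leq\eps^{-\beta}$ with $0<\beta\leq\infty$, where $\beta=\infty$ means no restriction. The parameters $\alpha$ and $\beta$ are fixed, and rational if finite. At $C=\eps^{-\beta}$ the runtime in Corollary \ref{cor:orka} is $\exp((d\beta/\phi+o(1))L^2)$. We will see that the optimal runtime is obtained by replacing $\beta$ with
\begin{align}\label{eq:gamma}
\gamma(\alpha,\beta)=\beta_*(1-\alpha\beta_*),\qquad\beta_*=\min\Big(\beta,\frac1{2\alpha}\Big).
\end{align}
Note that $\gamma(\alpha,\beta)=\frac1{4\alpha}$ for all $\beta\geq\frac1{2\alpha}$.

\section{Graded ORKA: algorithm and theory}\label{sec:algo}

ORKA truncates the function $\F$. We approximate the object $\U^{\lam}$ instead and evaluate the energy (\ref{eq:energy}) on this approximation. By (\ref{eq:quad}), an accuracy of about $\sqrt\eps$ per column is enough. The column $\U^{\lam}_{:k}$ depends on $\lam_j$ with a weight of order $e^{-\phi|j-k|}$. Hence, for H\"older data, shifts far from $k$ need to be known only roughly.

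Let $R\geq1$ be an integer. Set $\Delta_0=1$, and for $1\leq s\leq R$ let $\Delta_s$ be the largest power of two that does not exceed $\max(1,Ce^{-\phi(R-s)/\alpha})$. Each $\Delta_s$ divides the next one, and $\Delta_R\leq C$. Define the componentwise rounding $[\bm t]_s=\Delta_s\lfloor\bm t/\Delta_s\rfloor$. For $\bm t\in\Z^d$ and $s\leq s'$ we have
\begin{align}\label{eq:round}
[[\bm t]_s]_{s'}=[\bm t]_{s'},&&|\bm t-[\bm t]_s|\leq\Delta_s-1\leq Ce^{-\phi(R-s)/\alpha}.
\end{align}

\begin{definition}\label{def:graph}
The \emph{graded graph} of radius $R$ has the layers $k=1,\ldots,N$. Let $I_k=\{1\leq j\leq N:|j-k|\leq R\}$. A vertex of layer $k$ is a tuple $\bm z=(\bm z_j)_{j\in I_k}$ with
\begin{align*}
\bm z_j\in\Delta_{|j-k|}\Z^d,&&|\bm z_k|\leq(k-1)C,&&|\bm z_j-\bm z_k|\leq(R+1)C.
\end{align*}
An edge leads from $\bm z$ in layer $k$ to $\bm z'$ in layer $k+1$ if $|\bm z'_{k+1}-\bm z_k|\leq C$ and, for all $j\in I_k\cap I_{k+1}$,
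\begin{align}\label{eq:edge}
\bm z'_j=[\bm z_j]_{k+1-j}\quad\text{if }j\leq k,&&\bm z_j=[\bm z'_j]_{j-k}\quad\text{if }j>k.
\end{align}
For $\bm z$ in layer $k$ put $\bm u(\bm z)=\sum_{j\in I_k}\W_{jk}\J^{-\bm z_j}\D_{:j}$. The vertex $\bm z$ has the weight $\|\J^{-\bm z_k}\D_{:k}-\bm u(\bm z)\|_2^2$. The edge from $\bm z$ to $\bm z'$ has the weight $\mu\|\bm u(\bm z)-\bm u(\bm z')\|_2^2$.
\end{definition}

A shift thus enters the window as a coarse guess. It is refined until it is exact at the center, and is then forgotten digit by digit. We call a directed walk from layer $1$ to layer $N$ a \emph{route}. Its weight is the sum of its vertex and edge weights.

\begin{lemma}\label{lem:routes}
Taking the center entry $\lam_k=\bm z_k$ in each layer is a bijection from routes to paths. The weight of the route of $\lam$ lies between $\F(\lam)$ and $\F(\lam)+O(NR^2e^{-2\phi R})$ if the data is $\alpha$-H\"older.
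\end{lemma}
\begin{proof}
Given a path, choose in layer $k$ the tuple $\bm z_j=[\lam_j]_{|j-k|}$. It is a vertex because $|\bm z_j-\bm z_k|\leq RC+\Delta_R$. By (\ref{eq:round}), consecutive tuples satisfy (\ref{eq:edge}). Conversely, the center entries of a route form a path. Induction on $|j-k|$ with (\ref{eq:round}) and (\ref{eq:edge}) shows that the $j$-th entry in layer $k$ is $[\lam_j]_{|j-k|}$. This proves the bijection.

The weight of the route is $\E(\lam,\U)$, where $\U_{:k}=\bm u(\bm z)$ for its vertex $\bm z$ in layer $k$. We compare this with (\ref{eq:F}). By (\ref{eq:W}), (\ref{eq:round}) and the H\"older condition,
\begin{align*}
\|\U_{:k}-\U^{\lam}_{:k}\|_2\leq\sum_{|s|\leq R}Ae^{-\phi|s|}e^{-\phi(R-|s|)}+2A\sum_{s>R}e^{-\phi s}=O(Re^{-\phi R}).
\end{align*}
The claim now follows from (\ref{eq:quad}).
\end{proof}

\begin{algorithm}[h]
\KwData{$\alpha$-H\"older data $\D$, parameters $\mu$, $C$, $R$}
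\KwResult{path $\lam$ and form $\U^{\lam}$}
Build the graded graph of radius $R$\;
Compute a route of minimal weight, one layer at a time\;
Read $\lam$ from its center entries\;
Evaluate $\U^{\lam}$ by (\ref{eq:F})\;
\caption{Graded ORKA}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\alpha\leq1$ and $0<\beta\leq\infty$. For $\alpha$-H\"older data with $C\leq\eps^{-\beta}$, graded ORKA with a suitable radius $R=\frac{L}{2\phi}+O(\ln L)$ returns an $\eps$-solution in time
\begin{align*}
O^*\Big(\exp\Big(\frac{d\,\gamma(\alpha,\beta)}{\phi}L^2+O(L\ln L)\Big)\Big).
\end{align*}
\end{theorem}
\begin{proof}
A radius of the stated size makes the error in Lemma \ref{lem:routes} at most $\eps N$. A lightest route then gives an $\eps$-solution.

Once the center entry of a vertex is fixed, an entry at distance $s$ has at most $((2R+3)C/\Delta_s)^d$ possible values. Consider the successors of a vertex in layer $k$. Their entries with $j\leq k$ are determined. The entry $j=k+s$ has at most $(\Delta_s/\Delta_{s-1})^d$ values for $1\leq s\leq R$. The entry $j=k+R+1$ has at most $((2R+3)C/\Delta_R)^d$ values. So there are at most $((2R+3)C)^d$ successors, and the work per vertex is $O^*(1)$.

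Each layer has at most
\begin{align}\label{eq:count}
(2NC)^d\prod_{s=1}^R\big((2R+3)C/\Delta_s\big)^{2d}
\end{align}
vertices. By the definition of $\Delta_s$ we have $\ln(C/\Delta_s)\leq\ln2+\min(\beta L,\phi(R-s)/\alpha)$. Therefore
\begin{align*}
\sum_{s=1}^R\ln\frac C{\Delta_s}\leq\int_0^{L/(2\phi)}\min\Big(\beta L,\frac{\phi x}\alpha\Big)\,dx+O(L\ln L)=\frac{\gamma(\alpha,\beta)}{2\phi}L^2+O(L\ln L).
\end{align*}
Inserting this into (\ref{eq:count}) finishes the proof.
\end{proof}

\begin{remark}\label{rem:digits}
At $C=\eps^{-1/(2\alpha)}$ the exponent in Theorem \ref{thm:upper} is half of that in Corollary \ref{cor:orka}. For finer sampling it does not grow any more. The constant can also be read as follows. A digit of size $Ce^{-x}$ is stored for about $(L-2\alpha x)/\phi$ consecutive shifts. Integrating over $0\leq x\leq\beta_*L$ gives $\gamma(\alpha,\beta)L^2/\phi$ per coordinate.
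\end{remark}

\section{Lower bounds}\label{sec:lower}

We first show how to build data for which $\F$ is, up to scaling, close to a prescribed function of the path. We then encode formulas by such functions, once for H\"older data and once for band-limited data.

In this section $\kappa$ is fixed and $n\to\infty$. Implied constants may depend on $\kappa$. We may assume that the formula has at least one clause, that no clause is empty, and that none is repeated. It then has $n^{O(1)}$ clauses.

\subsection{From penalties to data}

\begin{definition}
A \emph{test} is a function $\lam\mapsto c\cos(\langle\om,\lam_k-\lam_j\rangle+\vartheta)$ with $j<k$, $c\geq0$, $\om\in\R^d$ and $\vartheta\in\R$. It has \emph{range} $k-j$ and \emph{frequency} $\|\om\|_1$. A \emph{penalty} $\Psi$ is a constant plus a sum of $m$ tests, which we index by $e$. Its \emph{mass} is $\Sigma=\sum_ec_e$. For $0\leq\alpha\leq1$ we set
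\begin{align*}
\cost_\alpha(\Psi)=\sum_ec_e\exp(\phi(k_e-j_e))\,(1+C\|\om_e\|_1)^{2\alpha}.
\end{align*}
The penalty \emph{encodes a formula with gap $\eta$} if the following holds. If the formula is satisfiable, some path has $\Psi\leq\eta$. Otherwise every real path has $\Psi\geq5\eta$.
\end{definition}

The cost expresses a trade-off: at a given cost, a test of higher frequency must have a shorter range.

\begin{lemma}\label{lem:realize}
Let $\Psi$ be a penalty, $Z\geq\max(1,\cost_\alpha(\Psi))$, $\sigma=1/(2AZ)$ and $0<\eta\leq1$. There is explicit data with $M=O((m+1)NC(1+\Sigma)/\eta)$, and a constant $F_0$, such that every path satisfies
\begin{align}\label{eq:realize}
|\F(\lam)-F_0-\sigma\Psi(\lam)|\leq\sigma\eta.
\end{align}
If $\alpha>0$, the data is $\alpha$-H\"older. If all frequencies are at most $1/(2C)$, the data is band-limited and (\ref{eq:realize}) also holds for real paths.
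\end{lemma}
\begin{proof}
Put $\xi=\eta/(2NC(1+\Sigma))$ and $M=\lceil2\pi(2m+d)/\xi\rceil$. We choose $\om'_e\in\frac{2\pi}M\Z^d$ with $\|\om'_e-\om_e\|_1\leq\xi$ such that the $2m$ vectors $\pm\om'_e$ are distinct modulo $2\pi$. To do so, treat the tests in turn. Round $\om_e$ to the lattice and raise its first coordinate by one of $0,1,\ldots,2m$ lattice steps. This coordinate must avoid $0$, $\pi$, the earlier first coordinates and their negatives. These are at most $2m$ residues, so one choice works.

Define $\bm w_{e,\vartheta}(\bm x)=\sqrt{2/M^d}\cos(\langle\om'_e,\bm x\rangle+\vartheta)$. Waves that belong to different tests are orthogonal, and
\begin{align*}
\langle\bm w_{e,\vartheta},\bm w_{e,\vartheta'}\rangle=\cos(\vartheta'-\vartheta),&&\J^{-\bm t}\bm w_{e,\vartheta}=\bm w_{e,\vartheta+\langle\om'_e,\bm t\rangle}.
\end{align*}
Start with $\D=\bm0$. For each test add $-a_e\bm w_{e,0}$ to column $j_e$ and $a_e\bm w_{e,\vartheta_e}$ to column $k_e$, where $a_e^2=\sigma c_e/(2\W_{j_ek_e})$. The diagonal terms in (\ref{eq:F}) do not depend on $\lam$. Hence
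\begin{align*}
\F(\lam)=\text{const}+\sigma\sum_ec_e\cos(\langle\om'_e,\lam_{k_e}-\lam_{j_e}\rangle+\vartheta_e).
\end{align*}
Replacing $\om'_e$ by $\om_e$ changes the sum by at most $\Sigma\xi NC\leq\eta$. This proves (\ref{eq:realize}).

By (\ref{eq:W}) we have $\sum_ea_e^2(1+C\|\om_e\|_1)^{2\alpha}\leq\frac14$. In particular, all columns have norm at most $1$. Since $\xi\leq1/(2C)$ and $\min(2,x)\leq2x^\alpha$,
\begin{align*}
\|\J^{\bm t}\bm w_{e,\vartheta}-\bm w_{e,\vartheta}\|_2\leq\min(2,\|\om'_e\|_1|\bm t|)\leq2(1+C\|\om_e\|_1)^\alpha(|\bm t|/C)^\alpha.
\end{align*}
The H\"older condition follows by orthogonality. Finally, $\|\om_e\|_1\leq1/(2C)$ implies $\|\om'_e\|_1\leq1/C$. In this case the data is band-limited, and the formula for $\J^{-\bm t}\bm w_{e,\vartheta}$ holds for real $\bm t$.
\end{proof}

\begin{corollary}\label{cor:reduce}
Let $\Psi$ encode a formula with gap $\eta\leq1$. Suppose that $N$, $C$, $m$, $\Sigma$, $1/\eta$ and the time to construct $\Psi$ are at most $2^{o(n)}$. Let $\eps\leq\eta/(2ANZ)$ with $L=O(n)$. Then satisfiability can be decided in time $2^{o(n)}$ from one $\eps$-solution for the data of Lemma \ref{lem:realize}, and this data has $M=2^{o(n)}$. In the band-limited case a gridless $\eps$-solution serves as well.
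\end{corollary}
\begin{proof}
We have $\eps N\leq\sigma\eta$. If a path $\lam'$ has $\Psi(\lam')\leq\eta$, then by (\ref{eq:realize}) every $\eps$-solution has $\Psi\leq\Psi(\lam')+3\eta\leq4\eta$. If the formula is not satisfiable, it has $\Psi\geq5\eta$. So it suffices to evaluate $\Psi$ at the solution with accuracy $\eta/3$.
\end{proof}

\subsection{H\"older data}

We store an assignment in the digits of the increments. As Remark \ref{rem:digits} suggests, each digit repeats with a period that is shorter for finer digits. The leading digit is reserved for a flag. The flag has to flip once per clause, and it may flip only where a true literal is visible.

To read a digit we use the normalized Fej\'er kernel
\begin{align*}
\mathcal K(x)=\Big(\frac{\sin(\pi Qx)}{Q\sin(\pi x)}\Big)^2=\frac1{Q^2}\sum_{u,v=0}^{Q-1}\cos(2\pi(u-v)x).
\end{align*}
It is nonnegative, has period $1$, and satisfies
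\begin{align}\label{eq:fejer}
\sum_{a=0}^{Q-1}\mathcal K\Big(x-\frac aQ\Big)=1,&&\mathcal K(x)\geq1-2\pi^2Q^2x^2,&&\mathcal K(x)\geq\frac1{12}\ \text{ for }|x|\leq\frac3{4Q}.
\end{align}
The first two properties follow from the cosine sum. For the third, $|\sin(\pi x)|\leq\pi|x|$ gives $\mathcal K(x)\geq(\sin(\frac{3\pi}4)/\frac{3\pi}4)^2>\frac1{12}$.

\begin{lemma}\label{lem:holder}
Let $0<\alpha\leq1$, $0<\beta\leq\infty$ and $\rho>0$. Define $L_0$ by $d\,\gamma(\alpha,\beta)L_0^2/\phi=(1+\rho)n\ln2$. For large $n$, every $\kappa$-formula is encoded with a gap $\eta=n^{-O(1)}$ by a penalty with
\begin{align*}
N=n^{O(1)},&&C\leq e^{\beta_*L_0},&&\cost_\alpha(\Psi)\leq e^{(1+o(1))L_0}.
\end{align*}
The number of tests, the mass and the construction time are $2^{o(n)}$.
\end{lemma}
\begin{proof}
\emph{Parameters.} Note that $L_0=\Theta(\sqrt n)$. We set
\begin{align*}
Q=2^{\lceil n^{1/4}\rceil},&&G=2^{\lceil n^{1/8}\rceil},&&B=GQ,&&H=\Big\lfloor\frac{\beta_*L_0}{\ln B}\Big\rfloor-1,&&C=B^{H+1}.
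\end{align*}
Shifts will be written in base $B$. Each digit holds one of $Q$ values, and the factor $G$ separates it from the finer digits. For $0\leq h\leq H$ and $1\leq i\leq d$ define the period and the phase
\begin{align*}
K_h=\Big\lfloor\frac{L_0-2\alpha h\ln B}\phi\Big\rfloor,&&\theta_{i,h}(\bm t)=\frac{B^h\bm t_i}C.
\end{align*}
Since $2\alpha\beta_*\leq1$, we have $K_0\geq K_h\geq2$ for large $n$.

\emph{Storage.} A \emph{cell} is a triple $(i,h,p)$ with $1\leq i\leq d$, $1\leq h\leq H$ and $1\leq p<K_h$. It holds a value in $\{0,\ldots,Q-1\}$. We have $\ln B=o(L_0)$ and $\ln Q=(1-o(1))\ln B$. So the total number of bits in all cells is
\begin{align*}
d\log_2Q\sum_{h=1}^H(K_h-1)=(1+o(1))\frac d{\phi\ln2}\int_0^{\beta_*L_0}(L_0-2\alpha x)\,dx=(1+\rho+o(1))\,n.
\end{align*}
We can therefore give each variable its own bit of some cell. The cell $(i,h,p)$ is \emph{visible} at all indices $k\equiv p\pmod{K_h}$.

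Let $n'$ be the number of clauses and $N=n'K_0+1$. Clause $l$ owns the indices $(l-1)K_0<k\leq lK_0$. For each occurrence $\ell$ of a literal in this clause, choose an owned index $k(\ell)$ at which the cell $(i,h,p)$ of its variable is visible. This is possible since $K_0\geq K_h$. Let $X_\ell$ be the set of values of this cell that make $\ell$ false, and put
\begin{align*}
\chi_\ell(\lam)=\sum_{a\in X_\ell}\mathcal K\Big(\theta_{i,h}(\bm r_{k(\ell)})-\frac aQ\Big)\in[0,1].
\end{align*}

\emph{The penalty.} We define $\Psi=\Psi_1+\Psi_2+\Psi_3$ by
\begin{align*}
\Psi_1&=Q^2\sum_{i=1}^d\sum_{h=1}^H\sum_{k=1}^{N-K_h}\sin^2\big(\pi\theta_{i,h}(\lam_{k+K_h}-\lam_k)\big),\\
\Psi_2&=\sum_{k=1}^{N-1}\sin^2\big(\pi\theta_{1,0}(\bm r_k)\big)\prod_{\ell:\,k(\ell)=k}\chi_\ell,\\
\Psi_3&=\sum_{l=1}^{n'}\cos^2\big(\pi\theta_{1,0}(\lam_{lK_0+1}-\lam_{(l-1)K_0+1})\big),
\end{align*}
where an empty product is $1$. There are $n^{O(1)}$ summands, and all of them are nonnegative.

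\emph{Cost.} Up to a constant, a summand of $\Psi_1$ is one test of range $K_h$ and frequency $2\pi B^h/C$. Its cost is at most $Q^2e^{\phi K_h}(8B^h)^{2\alpha}\leq64Q^2e^{L_0}$. The same bound holds for the summands of $\Psi_3$, with $h=0$.

A summand of $\Psi_2$ is a product of at most $\kappa+1$ trigonometric polynomials in the single increment $\bm r_k$. It expands into $Q^{O(1)}$ tests of range $1$ with coefficients at most $1$. Their frequencies are at most $2\pi(1+\kappa QB^H)/C\leq1$. Its cost is thus at most $Q^{O(1)}C^{2\alpha}\leq Q^{O(1)}e^{L_0}$. Since $\ln Q=o(L_0)$, the claims on cost, size and mass follow.

We show that $\Psi$ has the gap $\eta=12^{-\kappa}/(80N^2)$.

\emph{Satisfiable formulas.} Choose cell values $v_{i,h,p}$ that represent a satisfying assignment. Define digits $a_{i,h,k}\in\{0,\ldots,Q-1\}$ by
\begin{align*}
a_{i,h,1}=0,&&a_{i,h,p+1}\equiv a_{i,h,p}+v_{i,h,p}\pmod Q\quad(1\leq p<K_h),
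\end{align*}
and extend them in $k$ with period $K_h$. Select one true literal $\ell$ in each clause. Define flags $f_k\in\{0,1\}$ with $f_1=0$, such that $f_{k+1}\neq f_k$ exactly at the selected indices $k(\ell)$. With the Kronecker symbol $\delta_{i1}$, let the $i$-th coordinate of $\lam_k$ be
\begin{align*}
C\Big(\frac{f_k}2\,\delta_{i1}+\sum_{h=1}^H\frac{a_{i,h,k}}{QB^h}\Big).
\end{align*}
This is an integer in $[0,C]$, and $\lam_1=\bm0$. Hence $\lam$ is a path.

For $h\geq1$, the flag and the coarser digits contribute integers to $\theta_{i,h}(\lam_k)$. For every $h\geq0$ the finer digits contribute at most $2/B$. Modulo $1$ we thus have
\begin{align*}
\theta_{i,h}(\lam_k)\in\frac{a_{i,h,k}}Q+\Big[0,\frac2B\Big]\quad(h\geq1),&&\theta_{1,0}(\lam_k)\in\frac{f_k}2+\Big[0,\frac2B\Big].
\end{align*}
By periodicity, every summand of $\Psi_1$ is at most $Q^2(2\pi/B)^2=4\pi^2/G^2$. The flag flips once per clause, so every summand of $\Psi_3$ is at most $(2\pi/B)^2$. The same holds for the summands of $\Psi_2$ at indices without a flip.

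At a selected index, the phase $\theta_{i,h}(\bm r_{k(\ell)})$ is within $2/B$ of $v_{i,h,p}/Q$ modulo $1$, and $v_{i,h,p}\notin X_\ell$. The first two properties in (\ref{eq:fejer}) give $\chi_\ell\leq8\pi^2/G^2$. Altogether $\Psi(\lam)\leq n^{O(1)}/G^2\leq\eta$ for large $n$.

\emph{Unsatisfiable formulas.} Let $\lam$ be a real path with $\Psi(\lam)<5\eta=12^{-\kappa}/(16N^2)$. We construct a satisfying assignment. Give each cell $(i,h,p)$ a value $v$ with $\|\theta_{i,h}(\bm r_p)-v/Q\|_{\mathbb T}\leq1/(2Q)$.

Since $|\sin(\pi x)|\geq2\|x\|_{\mathbb T}$, the bound on $\Psi_1$ yields $\|\theta_{i,h}(\lam_{k+K_h}-\lam_k)\|_{\mathbb T}<1/(8NQ)$ for all $k$. Using this for $k$ and $k+1$, we obtain
\begin{align*}
\|\theta_{i,h}(\bm r_{k+K_h})-\theta_{i,h}(\bm r_k)\|_{\mathbb T}<\frac1{4NQ}.
\end{align*}
Adding fewer than $N$ such steps shows that $\|\theta_{i,h}(\bm r_k)-v/Q\|_{\mathbb T}\leq3/(4Q)$ wherever the cell is visible. By (\ref{eq:fejer}), every false literal has $\chi_\ell\geq\frac1{12}$.

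Suppose that all literals of clause $l$ are false. At every index $k$ that it owns, the product in $\Psi_2$ is then at least $12^{-\kappa}$. This forces $\|\theta_{1,0}(\bm r_k)\|_{\mathbb T}<1/(8N)$. The sum of these $K_0$ phases is within $\frac18$ of an integer. Hence the $l$-th summand of $\Psi_3$ is at least $\frac12$, which is a contradiction.
\end{proof}

We can now show that the constant in Theorem \ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix $d$, $\mu$, $0<\alpha\leq1$, $0<\beta\leq\infty$ and $0<\delta<1$. No algorithm computes an $\eps$-solution for all $\alpha$-H\"older data with $C\leq\eps^{-\beta}$ in time
\begin{align*}
O^*\Big(\exp\Big((1-\delta)\frac{d\,\gamma(\alpha,\beta)}\phi L^2\Big)\Big).
\end{align*}
\end{theorem}
\begin{proof}
Choose $\rho>0$ with $(1-\delta)(1+\rho)^3<1$. Given a $\kappa$-formula, take the penalty of Lemma \ref{lem:holder}. Let $\eps$ be $e^{-(1+\rho)L_0}$, rounded down to a power of two. Then $C\leq\eps^{-\beta}$, and Corollary \ref{cor:reduce} applies for large $n$. The assumed algorithm would decide satisfiability in time $2^{(1-\delta)(1+\rho)^3n+o(n)}$. As $\rho$ does not depend on $\kappa$, this contradicts SETH.
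\end{proof}

\subsection{Band-limited data and fixed resolution}

The previous construction reads fine digits with high frequencies. One might therefore hope for a polynomial dependence on $1/\eps$ when the data is band-limited. We exclude this by reading the digits through linear equations, one digit per step. The same construction settles the case of fixed $C$.

\begin{lemma}\label{lem:band}
Let $g\geq1$ be a fixed integer, $C=2^{o(n)}$, $q=2C+1$ and $b=\lfloor g\log_2q\rfloor$. Assume $q^g>\kappa$. For large $n$, every $\kappa$-formula is encoded with a gap $\eta=n^{-O(1)}$ by a penalty with frequencies at most $1/(2C)$, mass at most $q^{2g}n^{O(1)}$, and ranges at most
\begin{align*}
K=\Big(\Big\lceil\frac n{db}\Big\rceil+3\Big)g+1.
\end{align*}
In particular, $\cost_0(\Psi)\leq e^{\phi K}q^{2g}n^{O(1)}$. The numbers $N$ and $m$ and the construction time are $n^{O(1)}$.
\end{lemma}
\begin{proof}
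\emph{Words and bits.} Write $\bm r_{k,i}$ for the $i$-th coordinate of $\bm r_k$. A \emph{group} consists of $g$ consecutive increments $\bm r_k,\ldots,\bm r_{k+g-1}$. In each coordinate $i$ it holds the \emph{word} $\sum_{u=0}^{g-1}q^u(\bm r_{k+u,i}+C)$. On paths, the words can take any values in $\{0,\ldots,q^g-1\}$, independently of each other. On real paths they are still nonnegative.

Let $P=\lceil n/(db)\rceil$. We divide the increments into blocks. A block consists of $P$ memory groups, a work group, a counter group and one \emph{bit increment}, in this order. Each variable is assigned its own binary digit among the $b$ lowest digits of the $dP$ memory words. For the bit increment $\bm r_k$ of block $t$ we write $s_t=(1+\bm r_{k,i}/C)/2$. Here $i$ is the coordinate of the equation in which $s_t$ occurs.

\emph{Equations.} Each literal occurrence receives $b+1$ consecutive blocks. Each clause consists of the blocks of its literals, followed by one final block. We impose three kinds of equations.
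\begin{enumerate}
\item Each memory word has the same value in consecutive blocks.
\item Let $t_0,\ldots,t_0+b$ be the blocks of a literal. Let $v_t$ be the memory word of block $t$ that contains its variable, and let $z_t$ be the work word in the same coordinate. We require
\begin{align*}
z_{t_0}=v_{t_0},\qquad z_{t+1}=2z_t-2^bs_t\quad(t_0\leq t<t_0+b),\qquad z_{t_0+b}=0.
\end{align*}
Thus $s_{t_0},\ldots,s_{t_0+b-1}$ are meant to be the binary digits of $v_{t_0}$, the highest one first.
\item The counter word $c_t$ in the first coordinate is $0$ in the first block of a clause. Within the clause we require $c_{t+1}=c_t+u_t$. If $s_t$ is the digit of the literal being read, then $u_t=s_t$ for a positive literal and $u_t=1-s_t$ for a negative one. In the step into the final block $u_t=-1$. In all other steps $u_t=0$.
\end{enumerate}
Let $\Phi$ be the sum of the squared residuals of these equations, plus the term
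\begin{align}\label{eq:bit}
q^{2g}\sum_{i=1}^d\Big(1-\frac{\bm r_{k,1}\bm r_{k,i}}{C^2}\Big)
\end{align}
for each bit increment $\bm r_k$. All summands are nonnegative on real paths.

\emph{Satisfiable formulas.} Store a satisfying assignment in memory words below $2^b$, and use the bit increments $\pm(C,\ldots,C)$. Each step of the second kind removes the highest of the $b$ digits of $z_t$ and doubles the rest. So the work words stay in $[0,2^b)$. The counters stay in $[0,\kappa]$, since every clause has a true literal. This gives a path with $\Phi=0$.

\emph{Unsatisfiable formulas.} Let $\zeta=1/(20N)$, and suppose that a real path has $\Phi<\zeta^2$. By (\ref{eq:bit}), all coordinates of a bit increment have the same sign and an absolute value above $(1-\zeta^2q^{-2g})C$. So $s_t$ is within $2^{-b}\zeta$ of some $\hat s_t\in\{0,1\}$ that does not depend on the coordinate. After replacing $s_t$ by $\hat s_t$, every equation holds up to an error of $2\zeta$.

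We solve the recursion for $z_t$ backwards, which halves the earlier errors in each step. This gives
\begin{align*}
\Big|v_{t_0}-\sum_{u=0}^{b-1}2^{b-1-u}\hat s_{t_0+u}\Big|\leq4\zeta.
\end{align*}
Moreover, $v_{t_0}$ differs by at most $2N\zeta$ from the same word in the first block. Since $2N\zeta+4\zeta<\frac12$, all readings of a memory word return the same digits. These digits define an assignment. If a clause has $a$ true literals, its final counter is at most $a-1+2N\zeta$. Words are nonnegative, so $a\geq1$. Hence an unsatisfiable formula has $\Phi\geq\zeta^2$ on all real paths.

\emph{Pairwise form.} Each equation involves one coordinate $i$, and its increments lie among $K$ consecutive ones. With $y_j=\lam_{j,i}/C$, its residual is $a_0+\sum_{j\geq1}a_jy_j$, where $\sum_{j\geq1}a_j=0$. All coefficients are $O(q^g)$, and the indices $j\geq1$ with $a_j\neq0$ differ by at most $K$. If $j_0$ is the smallest of them, then
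\begin{align*}
\sum_ja_jy_j=\sum_ja_j(y_j-y_{j_0}),&&\Big(\sum_ja_jy_j\Big)^2=-\sum_{j<k}a_ja_k(y_k-y_j)^2.
\end{align*}
Together with (\ref{eq:bit}), this shows that $\Phi$ is a sum of $n^{O(1)}$ monomials of degree at most two with coefficients $O(q^{2g})$. Each monomial depends on a single vector $(\lam_k-\lam_j)/C$ with $0<k-j\leq K$.

\emph{Low frequencies.} Let $p$ be the Taylor polynomial of order $n$ of $\arcsin$ at $0$. Its coefficients are nonnegative and sum to at most $\pi/2$. Put $\nu=1/(4nN)$ and $\psi(y)=p(\sin(\nu y))/\nu$. This is a trigonometric polynomial in $\nu y$ of degree at most $n$. The absolute values of its Fourier coefficients sum to at most $\pi/(2\nu)$. For $|y|\leq N$ we have $|\nu y|\leq\frac14$, and hence $|\psi(y)-y|\leq2^{-n}/\nu$.

In each monomial, replace every coordinate $y$ of $(\lam_k-\lam_j)/C$ by $\psi(y)$. The result is a penalty $\Psi$ with $n^{O(1)}$ tests, with the stated mass and ranges, and with frequencies at most $2n\nu/C\leq1/(2C)$. On real paths $|\Psi-\Phi|\leq2^{-n}q^{2g}n^{O(1)}$. For large $n$ this is at most $\eta=\zeta^2/6$, so $\Psi$ has the gap $\eta$.
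\end{proof}

In the next theorem, $\gamma(2,\beta)$ is formula (\ref{eq:gamma}) with $2$ in place of $\alpha$. It equals $\frac18$ for $\beta\geq\frac14$.

\begin{theorem}\label{thm:band}
Assume SETH, and fix $d$, $\mu$ and $0<\delta<1$. The following holds both for $\eps$-solutions and for gridless $\eps$-solutions.
\begin{enumerate}
\item[(a)] Let $0<\beta\leq\infty$. No algorithm computes them for all band-limited data with $C\leq\eps^{-\beta}$ in time $O^*(\exp((1-\delta)\,d\,\gamma(2,\beta)L^2/\phi))$.
\item[(b)] Let $C\geq1$ be fixed. No algorithm computes them for all band-limited data in time $O^*(\eps^{-(1-\delta)d\ln(2C+1)/\phi})$.
\end{enumerate}
In particular, for fixed $C$ the $K$-approximation $\tau_K$ cannot be maximized in time $(MN)^{O(1)}(2C+1)^{(1-\delta)dK}$.
\end{theorem}
\begin{proof}
Choose $\rho>0$ with $(1-\delta)(1+\rho)^2<1$. We combine Lemma \ref{lem:band} with Corollary \ref{cor:reduce}, using $\cost_0$.

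(a) Let $\beta_*=\min(\beta,\frac14)$ and define $L_0$ by $d\,\gamma(2,\beta)L_0^2/\phi=n\ln2$. Take $g=1$ and $C=\lfloor e^{\beta_*L_0}\rfloor$. Then $b=(1+o(1))\beta_*L_0/\ln2$, and so $\phi K=(1-2\beta_*+o(1))L_0$. The cost is at most $e^{\phi K}q^2n^{O(1)}=e^{(1+o(1))L_0}$. For large $n$ we may thus take $L=(1+\rho)L_0+O(1)$, and then $C\leq\eps^{-\beta}$. The assumed algorithm would decide satisfiability in time $2^{(1-\delta)(1+\rho)^2n+o(n)}$.

(b) Choose a constant $g$ with $q^g>\kappa$ and $(1+\rho)b\geq g\log_2q$. Then $q^{dK}=O(2^{(1+\rho)n})$, and we may take $\eps=e^{-\phi K}n^{-O(1)}$. The assumed algorithm would decide satisfiability in time $q^{(1-\delta)dK}2^{o(n)}\leq2^{(1-\delta)(1+\rho)n+o(n)}$.

In both cases the saving does not depend on $\kappa$, which contradicts SETH. The last claim follows from (b), because a maximizer of $\tau_K$ with $K=L/\phi+O(1)$ is an $\eps$-solution by Corollary \ref{cor:orka}.
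\end{proof}

\begin{corollary}\label{cor:gridless}
For band-limited data and any $C$, both $\eps$-solutions and gridless $\eps$-solutions can be computed in time $O^*(\exp((\frac d{4\phi}+o(1))L^2))$. Under ETH, neither can be computed in time $O^*(\exp(o(L^2)))$. In particular, under ETH no algorithm for them is polynomial in $M$, $N$, $C$ and $1/\eps$.
\end{corollary}
\begin{proof}
For integer paths the upper bound is Theorem \ref{thm:upper} with $\alpha=1$. For real paths let $a=\lceil4/\eps\rceil$. Rounding all shifts down to multiples of $1/a$ preserves the speed limit. It changes each shifted column by at most $1/a$ in norm. The value $\F$ is a quadratic form in the shifted data whose matrix $\bm I-\W$ has spectral norm at most $1$. So $\F$ changes by at most $2N/a\leq\eps N/2$.

Now resample the waves on an $a$ times finer grid and scale them by $a^{-d/2}$. This preserves all inner products and gives band-limited data with the parameters $aM$ and $aC$. An $\frac\eps2$-solution for it yields a gridless $\eps$-solution. Theorem \ref{thm:upper} with $\beta=\infty$ finds one, and the finer grid costs only a factor $e^{O(L)}$.

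The reduction for Theorem \ref{thm:band}(a) has $L^2=O(n)$. With $\kappa=3$, a runtime of $O^*(\exp(o(L^2)))$ would decide satisfiability in time $2^{o(n)}$.
\end{proof}

\begin{remark}
With a fixed resampling factor, the methods of \cite{MR,FG} need time $e^{O(K)}$ times a polynomial in the size of the resampled data. Under ETH, no method with such a runtime can guarantee an $\eps$-solution with $K=o(L^2)$, even on band-limited data. The original ORKA needs only $K=O(L)$. This is consistent with \cite{MR,FG}, which assume that the coarse paths are informative. It shows that some assumption beyond smoothness is necessary for their speed.
\end{remark}

\section{Conclusion}

We have studied how far the runtime of ORKA can be improved when the regularization is fixed and the accuracy must be guaranteed. Under SETH, its exponent is already optimal at every fixed speed limit $C$. When $C$ grows and the data is $\alpha$-H\"older, the graded graph removes the resolution from the exponent. It needs time $\exp((\frac d{4\alpha\phi}+o(1))\ln^2\frac1\eps)$ up to polynomial factors, and under SETH this constant is optimal.

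These are asymptotic worst-case results. We have not tested the graded graph numerically, and the term $O(L\ln L)$ in Theorem \ref{thm:upper} may dominate at moderate accuracy. For band-limited data we have only located the constant between $\frac d{8\phi}$ and $\frac d{4\phi}$. Giving each digit its own period relies on high frequencies, so we expect the smaller value to be the correct one. Whether an algorithm attains it remains open.

\end{document}
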